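# A Trace Criterion for Constant-Gain Boundary Observers of Conservation Laws, Asymptotically Sharp for Generic Single-Speed Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** State estimation is considered for linear conservation laws that are driven at the inflow by a possibly unstable Lipschitz ODE and measured at the outflow by $m$ sensors. The observer is a copy of the plant with a constant boundary gain, and the question is when such a gain exists. Let $-\Gamma(A,T)$ be the bottom of the spectrum of the integral operator on $L^2(0,T)$ with kernel $\operatorname{tr}e^{A|t-t'|}$. If the transit times lie in $[\tau_{\min},\tau_{\max}]$, a gain can exist only if $\Gamma(A,\tau_{\min})\le m\tau_{\max}$ for every linearization $A$ of the ODE at an equilibrium. A converse is proved for a common transit time $\tau$, generic data and sufficiently small Lipschitz constants: a gain exists if $\Gamma(A,(1+\varepsilon)\tau)\le(1-\varepsilon)m\tau$ and $m\ge m_0$. The constant $m_0$ depends only on $\varepsilon$ and on a bound for the spectral radius of $\tau A$, and not on the dimension. For large linear plants of this class, the existence of a gain has a sharp threshold determined by the eigenvalue distribution of $A$.

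## I. Introduction

Pipelines, open channels and roads are often modeled by transport equations whose inflow is generated by a finite-dimensional process and whose sensors sit at the outflow [1]. The simplest observer for such a plant is a copy of it in which the output error is fed, through a constant matrix, into the boundary dynamics. Castillo et al. [2] designed boundary observers by linear matrix inequalities when those dynamics are stable. Backstepping handles unstable dynamics, at the price of injection throughout the spatial domain [3], [4].

Ferrante and Cristofaro [5], [6] showed that a constant boundary gain can also cope with unstable dynamics. Their conditions, which in [6] allow Lipschitz nonlinearities, are bilinear matrix inequalities. They are only sufficient and are solved heuristically. When the search fails, one cannot tell whether the fault lies with the algorithm, the Lyapunov functional, or the observer itself. Two questions are left open: how much instability can a constant gain overcome, and how many sensors does it need?

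For a linear plant with one transport speed, the problem is the transpose of stabilization by memoryless state feedback under an input delay. The limits of such feedback were explored numerically in [7]. For a single input, dominant roots of maximal multiplicity were characterized in [8], and stabilizability conditions for plants with real poles were derived in [9]. For several inputs, sufficient conditions and synthesis algorithms are available [10], [11]. To our knowledge, they have not been matched by a necessary condition.

This paper shows that the answer is governed by one scalar, the number $\Gamma$ of the abstract.

- Theorem 1 is a necessary condition, valid for all dimensions, speeds and sensor matrices. It applies at every equilibrium where the nonlinearity is differentiable.
- Theorem 2 shows that this condition, with an arbitrarily small relative margin, is also sufficient. It assumes a common transit time $\tau$, generic data, a small Lipschitz constant and at least $m_0$ sensors. Here $m_0$ depends only on the margin and on a bound for the spectral radius of $\tau A$.

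In this regime, the existence of a solution to a nonconvex design problem is decided, up to the margin, by a symmetric eigenvalue problem that involves only the spectrum of $A$. The outcome differs from what a mode-by-mode analysis suggests. A single unstable mode $a$ tolerates transit times up to $1/a$, whereas a large, fully measured cluster of distinct modes near $a$ tolerates transit times up to $2/a$. A large normalized Gaussian matrix needs only a bounded number of sensors at any fixed transit time, whereas its symmetric counterpart needs a number proportional to its size.

Section II states the problem. Sections III and IV contain the necessary and the sufficient conditions. Section V gives examples, and Section VI concludes.

### Notation

We write $\mathbb C_+=\{\operatorname{Re}s\ge0\}$. An entire function is *stable* if it has no zero in $\mathbb C_+$. A function or measure on $\mathbb C$ is *real* if it is compatible with complex conjugation. The Laplace transform is denoted by $\mathcal L$, the spectral radius by $r(A)$, and the unit mass at $\lambda$ by $\delta_\lambda$. Zeros are counted with multiplicity.

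## II. Problem Formulation and Outline of the Solution

As in [6], consider the plant

$$
\begin{aligned}
&\partial_tx+\Lambda\partial_zx=0,\qquad z\in(0,1),\qquad x(t,0)=C\chi(t),\\
&\dot\chi=A\chi+B\Psi(Z\chi),\qquad y(t)=Mx(t,1),
\end{aligned}\tag{1}
$$

with real matrices, $\chi\in\mathbb R^n$ and $y\in\mathbb R^m$. The map $\Psi$ is globally Lipschitz with constant $\ell$. The matrix $\Lambda=\operatorname{diag}(1/\tau_i)$ is positive, and we call $\tau_i$ the *transit times*. The observer is

$$
\begin{aligned}
&\partial_t\hat x+\Lambda\partial_z\hat x=0,\qquad \hat x(t,0)=C\hat\chi(t),\\
&\dot{\hat\chi}=A\hat\chi+B\Psi(Z\hat\chi)+L\big(y-M\hat x(t,1)\big).
\end{aligned}\tag{2}
$$

### A. Error dynamics

The errors $\tilde x=x-\hat x$ and $\eta=\chi-\hat\chi$ satisfy

$$
\begin{aligned}
&\partial_t\tilde x+\Lambda\partial_z\tilde x=0,\qquad \tilde x(t,0)=C\eta(t),\\
&\dot\eta=A\eta-LM\tilde x(t,1)+B\big[\Psi(Z\chi)-\Psi(Z\chi-Z\eta)\big].
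\end{aligned}\tag{3}
$$

Solutions are obtained along characteristics and are the mild solutions of [6]. Errors are measured in the norm of $L^2(0,1)\times\mathbb R^n$.

**Problem 1.** Find a real matrix $L$ and constants $\kappa_0,\lambda>0$ such that
$$\|(\tilde x,\eta)(t)\|\le\kappa_0e^{-\lambda t}\|(\tilde x,\eta)(0)\|$$
for all $t\ge0$ and all initial states of (1) and (2).

### B. The trace operator

**Definition 1.** For $T>0$, $\Gamma(A,T)$ is the least $\gamma\ge0$ such that

$$
\gamma\|u\|^2+\int_0^T\!\!\int_0^T\operatorname{tr}\big(e^{A|t-t'|}\big)\,u(t)\overline{u(t')}\,dt\,dt'\ge0\qquad\forall u\in L^2(0,T).\tag{4}
$$

A change of variables gives $\Gamma(\tau A,T)=\Gamma(A,\tau T)/\tau$.

The relevance of (4) can be seen as follows. The logarithmic derivative of the characteristic function of the linearized error system is the Laplace transform of the sum of all its modal exponentials. Until the first measurement arrives, the gain cannot affect this sum, so it equals $\operatorname{tr}e^{At}$. Stability makes the even extension of the sum positive definite, up to a Dirac mass that is bounded by the number of sensors times the largest transit time. For the converse, we extend the kernel in (4) to the whole line, convert its spectral measure into the zeros of a characteristic function, and realize that function by a gain.

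## III. A Necessary Condition for Observer Design

**Theorem 1.** Let $\chi_*$ be an equilibrium of the ODE in (1), suppose that $\Psi$ is differentiable at $Z\chi_*$, and set $A_*=A+B\Psi'(Z\chi_*)Z$. If $L$ solves Problem 1, then

$$
\Gamma(A_*,\tau_{\min})\le\Theta\le m\tau_{\max},\tag{5}
$$

where $\Theta$ is the sum of the $\operatorname{rank}(LM)$ largest transit times.

*Proof.* Keep the plant at the equilibrium, multiply a given initial error by $\delta>0$, and divide the resulting solution of (3) by $\delta$. By differentiability and Gronwall's inequality, the quotient converges on bounded time intervals, as $\delta\to0$, to the solution of (3) with $A=A_*$ and $\Psi=0$. This linear system therefore obeys the same exponential bound. A zero $s$ of

$$
F(s)=\det\big(sI-A_*+LMe^{-s\Lambda^{-1}}C\big)
$$

produces a solution proportional to $e^{st}$, so $F$ is stable.

Let $p(s)=\det(sI-A_*)$. Expanding $F/p=\det\big(I+e^{-s\Lambda^{-1}}C(sI-A_*)^{-1}LM\big)$ in principal minors gives

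$$
F(s)=p(s)+\sum_{1\le|\mathcal I|\le\operatorname{rank}LM}q_{\mathcal I}(s)\,e^{-s\sum_{i\in\mathcal I}\tau_i},
$$

where the $q_{\mathcal I}$ are real polynomials of degree less than $n$. Hence $|F(s)|$ is comparable to $(1+|s|)^n$ on $\mathbb C_+$.

The function $S(s)=e^{-\Theta s}F(-s)/F(s)$ is analytic and bounded on $\mathbb C_+$, and it has modulus one on the imaginary axis. By the Phragmén–Lindelöf principle, $|S|\le1$. Differentiating $\log|S|$ in the direction normal to the axis yields

$$
\Theta+2\operatorname{Re}\frac{F'}{F}(i\xi)\ge0,\qquad\xi\in\mathbb R.\tag{6}
$$

Since $F'/F$ is analytic and $O(1/|s|)$ on $\mathbb C_+$, it equals $\mathcal Lk$ for a real $k\in L^2(0,\infty)$. For large $\operatorname{Re}s$,
$$\frac{F'}F-\frac{p'}p=O\big(|e^{-\tau_{\min}s}|/|s|\big).$$
The Paley–Wiener theorem thus gives $k(t)=\operatorname{tr}e^{A_*t}$ on $(0,\tau_{\min})$. Multiply (6) by $|\hat u(\xi)|^2$, with $u\in C_c^\infty(0,\tau_{\min})$, and integrate. By Plancherel's theorem, the result is (4) for $A_*$, with $\gamma=\Theta$ and $T=\tau_{\min}$. ∎

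**Remark 1.** Inequality (6) is the classical monotonicity of the phase in the Hermite–Biehler theory [12]. The step taken here is to test it on a time window that the gain cannot reach. If $\Gamma(A_*,\tau_{\min})>m\tau_{\max}$, the matrix inequalities of [6] are infeasible, and so is every other sufficient condition for (2).

## IV. Sufficient Conditions for Observer Design

In this section $\Lambda=I/\tau$ and $H=MC\in\mathbb R^{m\times n}$, with $m\le n$. We write $p(s)=\det(sI-A)$. For $\Psi=0$, the characteristic function of (3) is $\det(sI-A+e^{-\tau s}LH)$.

**Definition 2.** The pair $(A,H)$ is *in general position* if $A$ has $n$ distinct eigenvalues and $H$ maps any $m$ vectors of an eigenbasis of $A$ to linearly independent vectors.

If $A$ has distinct eigenvalues, this holds for almost every real $H$.

### A. Assignment of the characteristic function

The first result shows that the gain controls almost all the coefficients of the characteristic function. Its proof follows the nilpotent-Jacobian method [13]. The dimension count in Step 3 is a version of one from the argument shift method [14].

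**Proposition 1.** Let $(A,H)$ be in general position, with $m\ge5$. Every real polynomial

$$
P(s,w)=p(s)+\sum_{k=1}^{m-3}q_k(s)w^k,\qquad\deg q_k\le n-k,\tag{7}
$$

is a coefficientwise limit of polynomials $\det(sI-A+wLH)$ with $L$ real.

*Proof.* **Step 1: reduction.** Split the spectrum into blocks, each consisting of one real eigenvalue or of two conjugate pairs. At most one pair is left over. Adding blocks one at a time, select a union of blocks with $r$ eigenvalues, where $m-4\le r\le m-1$. In real coordinates, $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries the selected eigenvalues.

Since $r+1\le m$, general position provides a real matrix $W$ such that

$$
WH=\begin{pmatrix}I_r&E\\0&g^{\mathsf T}\end{pmatrix},
$$

where $g^{\mathsf T}$ annihilates no eigenvector of $A_2$. The change of coordinates $\operatorname{diag}(I,\delta I)$ preserves $A$. After rescaling the last row of $W$, it replaces $E$ by $\delta E$. Letting $\delta\to0$, it suffices to realize $P$ exactly with $H_0=\operatorname{diag}(I_r,g^{\mathsf T})$ in place of $H$.

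**Step 2: an isospectral pencil.** We construct a real matrix $N$ of rank $r-1$ such that

$$
\det(sI-A_1+wN)=\det(sI-A_1).\tag{8}
$$

For a block of size one, take $N=0$.

For a block of size four, write the space as the sum of the two real invariant planes. Choose $u$ with nonzero components in both planes, and choose $v\ne0$ orthogonal to $u$ and $A_1u$. Neither plane contains a real eigenvector, so $v$ also has two nonzero components. Choose $u'\ne0$ in the first plane with $v^{\mathsf T}u'=0$, and $v'\ne0$ in the second with $v'^{\mathsf T}u=0$. Put

$$
N=A_1uv^{\mathsf T}-uv^{\mathsf T}A_1+u'v'^{\mathsf T}.
$$

The triples $(u,A_1u,u')$ and $(v,A_1^{\mathsf T}v,v')$ are linearly independent, so $N$ has rank three. Moreover,

$$
sI-A_1+wN=(I+wuv^{\mathsf T})\,(sI-A_1+wu'v'^{\mathsf T})\,(I-wuv^{\mathsf T}).
$$

The outer factors have determinant one and the middle factor is block triangular, which gives (8).

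Finally, two solutions $N',N''$ combine into $\left(\begin{smallmatrix}N'&Y\\0&N''\end{smallmatrix}\right)$, where $Y$ is chosen so that $Y\ker N''\not\subset\operatorname{im}N'$. The kernel remains one-dimensional and (8) persists. By (8), $N$ is nilpotent, so it is a single Jordan block.

**Step 3: surjectivity.** Let $\Phi(L)=(q_1,\dots,q_{r+1})$ list the coefficients of $w,\dots,w^{r+1}$ in $\det(sI-A+wLH_0)$. There are no higher powers of $w$. The target space, defined by $\deg q_k\le n-k$, has dimension $(r+1)(n-r/2)$. Since $q_k(tL)=t^kq_k(L)$, the map $\Phi$ is onto as soon as it is a submersion at one zero.

Choose a real $b\notin\operatorname{im}N$ and let $L^0=\left(\begin{smallmatrix}N&b\\0&0\end{smallmatrix}\right)$. Then $\Phi(L^0)=0$. Put $\mathcal M(s,w)=sI-A_1+wN$. The derivative of the determinant at $L^0$ in the direction $\left(\begin{smallmatrix}X&0\\Y&l\end{smallmatrix}\right)$ is

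$$
w\,p(s)\Big[\operatorname{tr}(\mathcal M^{-1}X)+g^{\mathsf T}(sI-A_2)^{-1}\big(l-wY\mathcal M^{-1}b\big)\Big].\tag{9}
$$

Suppose that (9) vanishes identically. Let $\alpha$ be an eigenvalue of $A_2$ with left eigenvector $e^{\mathsf T}$, and let $D=(\alpha I-A_1)^{-1}$. The residue of the bracket at $s=\alpha$ gives $e^{\mathsf T}l=0$ and $e^{\mathsf T}Y(DN)^kDb=0$ for all $k\ge0$. By (8), $DN$ is nilpotent. It has rank $r-1$, and $Db$ is outside its image, so the vectors $(DN)^kDb$ span $\mathbb C^r$. It follows that $l=0$ and $Y=0$, and then $\operatorname{tr}(\mathcal M^{-1}X)\equiv0$.

The matrix $A_1(w)=A_1-wN$ has simple constant eigenvalues $\alpha_i$. Its spectral projectors $\Pi_i(w)$ are therefore polynomial in $w$. The last identity says that $\Pi_iX\Pi_i=0$. Hence $X$ is the commutator $[A_1(w),U(w)]$ with the matrix polynomial
$$U=\sum_{i\ne j}\frac{\Pi_iX\Pi_j}{\alpha_i-\alpha_j}.$$

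Let $\mathcal X_d$ be the space of constant matrices of the form $[A_1(w),U(w)]$ with $\deg U\le d$, and let $\mathcal X_{-1}=0$. The coefficient of $w^d$ in such a $U$ commutes with $N$, so it lies in $\operatorname{span}(I,N,\dots,N^{r-1})$. Its components along $I,\dots,N^d$ can be removed, without changing the commutator, by subtracting multiples of $w^{d-k}A_1(w)^k$. Thus $\dim(\mathcal X_d/\mathcal X_{d-1})\le\max(r-1-d,0)$.

The kernel of (9) therefore has dimension at most $r(r-1)/2$, and its rank is at least

$$
r^2+(n-r)(r+1)-\tfrac12r(r-1)=(r+1)(n-r/2).
$$

So $\Phi$ is onto. Since $r+1\ge m-3$, the proof is complete. ∎

### B. Construction of a stable characteristic function

The next result is the core of the paper. It uses Krein's extension theorem [15]: a continuous positive definite function on $(-T,T)$ is the restriction of the Fourier transform of a finite positive measure.

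**Proposition 2.** For every $R>0$ and $\varepsilon\in(0,1)$ there is $m_0\ge5$ with the following property. If $A\in\mathbb R^{n\times n}$ satisfies

$$
r(A)\le R,\qquad m_0\le m\le n,\qquad\Gamma(A,1+\varepsilon)\le(1-\varepsilon)m,
$$

then $P(s,e^{-s})$ is stable for some real polynomial $P$ of the form (7).

*Proof.* Set
$$h(t)=\operatorname{tr}e^{At},\qquad\kappa=(1-\varepsilon)m,\qquad\theta=\varepsilon/100,\qquad X=n/m\ge1.$$
The letter $c$ denotes constants that depend only on $R$ and $\varepsilon$. The derivatives of $h$ up to order four are bounded by $cn$ on $[0,2]$.

A large constant $K\ge R+1$, depending only on $R$ and $\varepsilon$, will be fixed in Step 2. Until then, $c$ does not depend on $K$. Define

$$
\Omega=KX^{3/4},\qquad\beta=\sqrt{KX},\qquad\rho=2\Omega.
$$

**Step 1: a signed measure that reproduces $h$.** We claim that, for large $K$, there is a real signed measure $\Delta$ of total mass $n$ with two properties. First, it consists of a nonnegative mass at $-\beta$ and a measure on the segment $\{i\xi:|\xi|\le\Omega\}$ that is bounded below by $-(1-\varepsilon/2)\frac m{2\pi}d\xi$. Second,

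$$
\int_0^1\Big|h(t)-\int e^{\lambda t}d\Delta(\lambda)\Big|\frac{dt}t\le\theta m.\tag{10}
$$

By hypothesis, $\kappa\delta_0+h(|t|)$ is a positive definite distribution on $(-1-\varepsilon,1+\varepsilon)$. Convolve it with an even positive definite mollifier of small support, and apply Krein's theorem on a slightly shorter interval. Testing with modulations of a fixed bump function shows that the resulting measures give mass at most $cn$ to every unit interval. Passing to a vague limit and symmetrizing, we obtain an even measure $\nu\ge0$ with the same bound, such that

$$
\int e^{i\xi t}d\nu(\xi)=\kappa\delta_0+h(|t|)
$$

as distributions on $(-1-\varepsilon,1+\varepsilon)$.

Next apply (4) to $u_0(t)e^{i\xi t}$, where $u_0\in C_c^\infty(0,1)$ is fixed, real and of unit norm. The autocorrelation of $u_0$ is smooth and even, so four integrations by parts give
$$0\le m-2h'(0)\xi^{-2}+cn\xi^{-4}.$$
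The choice $\xi^4=X$ yields $h'(0)\le cm\sqrt X$. Put $h_-=\max(-h'(0),0)$, so that $h_-\le Rn$.

Let $\hat h$ be the Fourier transform of $h(|t|)$ times a fixed smooth even cutoff that is supported in $[-2,2]$ and equals one on $[-1-\varepsilon/2,1+\varepsilon/2]$. Then $|\hat h|\le cn$ and $|\hat h(\xi)+2h'(0)\xi^{-2}|\le cn\xi^{-4}$. Consequently, the function $b(\xi)=\hat h(\xi)-2h_-/(\beta^2+\xi^2)$ satisfies

$$
|b(\xi)|\le cm\big(\sqrt X\,\xi^{-2}+KX^2\xi^{-4}\big),\qquad\xi\ne0.\tag{11}
$$

The measure $\sigma=\nu-\frac1{2\pi}(\kappa+\hat h)\,d\xi$ has variation at most $cn$ on unit intervals. Its Fourier transform vanishes for $|t|<1+\varepsilon/2$.

Let $\varphi(\xi)=\varphi_0(\xi/\Omega)$, where $\varphi_0$ is a fixed smooth even function with values in $[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. Define

$$
\Delta_0=\frac{h_-}\beta\,\delta_{-\beta}+\varphi(\xi)\Big[d\nu-\frac1{2\pi}\Big(\kappa+\frac{2h_-}{\beta^2+\xi^2}\Big)d\xi\Big],
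$$

with the second term placed at $\lambda=i\xi$.

Fix a Schwartz function $\zeta$ whose Fourier transform is supported in $(-\varepsilon/2,\varepsilon/2)$ and equals one near zero. Then $\int(\varphi*\zeta)e^{i\xi t}d\sigma=0$ for $t\in[0,1]$. The first two moments of $\zeta$ vanish, so Taylor's formula gives
$$|\varphi-\varphi*\zeta|(\xi)\le c\,\Omega^{-3}(1+|\xi|/\Omega)^{-2}.$$
For $t\in[0,1]$, Fourier inversion now shows that

$$
E(t):=h(t)-\int e^{\lambda t}d\Delta_0=\frac1{2\pi}\int(1-\varphi)\,b\,e^{i\xi t}d\xi-\int(\varphi-\varphi*\zeta)\,e^{i\xi t}d\sigma .
$$

Since $\int_0^1|e^{i\xi t}-1|\,dt/t\le c\log(2+|\xi|)$, estimate (11) gives

$$
\begin{aligned}
|E(0)|+\int_0^1|E(t)-E(0)|\frac{dt}t&\le cm\log(2+\Omega)\Big(\frac{\sqrt X}\Omega+\frac{KX^2}{\Omega^3}+\frac X{\Omega^2}\Big)\\
&\le cm\,\frac{\log(2+K)}K .
\end{aligned}
$$

Let $\Delta$ be $\Delta_0$ plus $E(0)$ times the uniform probability measure on $[-i,i]$. Its total mass is $n$. On the segment it is bounded below by
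$$-\tfrac1{2\pi}\big(\kappa+2Rm/K+\pi|E(0)|\big)\,d\xi.$$
Both properties follow for large $K$.

**Step 2: making the measure positive.** The negative part of $\Delta$ will be offset by zeros of

$$
\omega(s)=1+\theta\int_0^1e^{-st}dt=\Big(1+\frac\theta s\Big)-\frac\theta s\,e^{-s}.
$$

On $\mathbb C_+$ we have $|\omega-1|\le\theta$ and $|\omega'|\le\theta/2$. The function $e^{-s}\omega(-s)/\omega(s)$ is inner in the right half-plane and analytic across the axis. It behaves like $\theta/s$ as $s\to+\infty$, so it has no singular factor and is a Blaschke product. Taking its logarithmic derivative gives

$$
\sum_{\omega(\lambda)=0}\mathcal P(\lambda,\xi)=1+2\operatorname{Re}\frac{\omega'}\omega(i\xi)\ge1-2\theta,\qquad\mathcal P(\lambda,\xi):=\frac{2|\operatorname{Re}\lambda|}{|i\xi-\lambda|^2}.\tag{12}
$$

Let $d$ be the real monic polynomial whose zeros are those of $\omega$ in the half-disc $\mathcal D=\{|s|<\rho,\ \operatorname{Re}s<0\}$. By Jensen's formula, $\deg d\le c\rho$.

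Let $\varpi_\lambda$ be the harmonic measure of $\mathcal D$ at $\lambda$. By reflection in the circle, its density on the diameter is
$$\tfrac1{2\pi}\big[\mathcal P(\lambda,\xi)-\mathcal P(\rho^2/\bar\lambda,\xi)\big].$$
For $|\xi|\le\rho/2$, the density of $\sum_{d(\lambda)=0}\varpi_\lambda$ is therefore at least

$$
\frac1{2\pi}\Big(1-2\theta-8\sum_{\omega(\lambda)=0}\frac{|\operatorname{Re}\lambda|}{\max(|\lambda|,\rho)^2}\Big).
$$

The sum tends to zero as $\rho\to\infty$, by (12) at $\xi=0$ and dominated convergence. Since $\rho\ge2K$, we can now fix $K$ so that Step 1 applies and this density is at least $(1-3\theta)/2\pi$.

Put $k_0=\lceil(1-\varepsilon/4)m\rceil$. Since $(1-\varepsilon/4)(1-3\theta)\ge1-\varepsilon/2$, the real measure

$$
\mu_0=\Delta+k_0\sum_{d(\lambda)=0}\varpi_\lambda
$$

is positive. Its mass is the integer $\bar n=n+k_0\deg d$. Note that

$$
m\rho\le cn,\qquad\bar n\le cn.\tag{13}
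$$

Let $\mu$ be the translate of $\mu_0$ by $-\delta$, where $\delta=\theta m/\bar n$. Then $1/(cX)\le\delta<1$, and $\mu$ is supported in
$$\mathcal S=\{|\lambda|\le\tfrac32\rho,\ \operatorname{Re}\lambda\le-\delta\}.$$
Harmonic measure reproduces the function $\lambda\mapsto e^{\lambda t}$, and the translation changes $\int e^{\lambda t}d\mu_0$ by at most $\bar n\delta t$. Hence (10) gives

$$
\int_0^1\Big|h(t)+k_0\sum_{d(\lambda)=0}e^{\lambda t}-\int e^{\lambda t}d\mu\Big|\frac{dt}t\le2\theta m.\tag{14}
$$

**Step 3: rounding to a polynomial.** Consider the path that runs from $-\beta$ to $-\rho$, then along the upper arc of $\partial\mathcal D$ to $i\rho$, and then down to $0$. Translate it by $-\delta$. The measure $\mu$ is the sum of a measure of mass $\bar n/2$ on this path and its conjugate.

Replace the measure on the path by unit atoms at the points where its distribution function first reaches $1,\dots,\lfloor\bar n/2\rfloor$. If $\bar n$ is odd, add half an atom at the final endpoint, which is real. Together with their conjugates, these atoms form the zero-counting measure $\mu_a$ of a real monic polynomial $a$ of degree $\bar n$, with zeros in $\mathcal S$. Define

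$$
\psi_1(s)=\int\log(s-\lambda)\,d(\mu-\mu_a)(\lambda).
$$

This function is analytic outside $\mathcal S$ and vanishes at infinity. The two distribution functions on the path differ by at most one. For $\operatorname{Re}s>0$, the variation of $\arg(s-\lambda)$ along the path is at most $3\pi$, because the path consists of a segment and part of a convex curve that does not enclose $s$. Integration by parts gives

$$
|\operatorname{Im}\psi_1(s)|\le6\pi,\qquad\operatorname{Re}s>0.\tag{15}
$$

For $|s|\ge2\rho$, define, with all branches vanishing at infinity,

$$
\psi_2(s)=\log\frac{p(s)d(s)^{k_0}}{s^{\bar n}}-\int\log\Big(1-\frac\lambda s\Big)d\mu-k_0\log\Big(1+\frac\theta s\Big).
$$

In that region, $|\psi_1|,|\psi_2|\le cn$ by (13), and

$$
p=a\,d^{-k_0}(1+\theta/s)^{k_0}\,e^{\psi_1+\psi_2}.\tag{16}
$$

The identity $\log(1-\lambda/s)=\mathcal L[(1-e^{\lambda t})/t](s)$ and (14) show that $\psi_2=\mathcal Lv$ with $\|v\|_{L^1(0,1)}\le3\theta m$.

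**Step 4: absorbing $\psi_1$ and $\psi_2$ into stable entire factors.** Let $k_2=\lceil12\theta m\rceil$, and let $k_1$ be an absolute integer constant chosen below. For $j=1,2$, write $e^{\psi_j/k_j}=1+\mathcal L\gamma_j$, where

$$
\gamma_j(t)=\frac1{2\pi i}\oint_{|s|=2\rho}e^{\psi_j(s)/k_j+st}\,ds.\tag{17}
$$

Let $\vartheta$ be the continuous function that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and is affine in between. Define

$$
g_1(s)=1+\int_0^2\vartheta(t)\gamma_1(t)e^{-st}dt,\qquad g_2(s)=1+\int_0^1\gamma_2(t)e^{-st}dt.
$$

The function $\gamma_2$ is the sum of the convolution powers $(v/k_2)^{*j}/j!$ over $j\ge1$. Hence $\|\gamma_2\|_{L^1(0,1)}\le e^{1/4}-1$, and $|g_2|\ge\frac12$ on $\mathbb C_+$.

To treat $g_1$, write $\vartheta(t)e^t=\int V(\xi)e^{-i\xi t}d\xi$. Here $\int V=1$ and $V(\xi)=O(\xi^{-2})$. The function $\gamma_1$ decays exponentially, since the contour in (17) can be moved close to $\mathcal S$. Therefore, on $\mathbb C_+$,

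$$
g_1(s)=\int V(\xi)\,e^{\psi_1(s+1+i\xi)/k_1}d\xi .
$$

By (15) and the gradient estimate for harmonic functions, $|\psi_1'(s)|\le c_1/\operatorname{Re}s$ with an absolute constant $c_1$. Integrate this bound along three sides of a square of side $|\xi|$ to get

$$
|\psi_1(s+1+i\xi)-\psi_1(s+1)|\le c_1\big(1+2\log(1+|\xi|)\big).
$$

By dominated convergence, there is an absolute constant $k_1$ for which
$$|g_1(s)e^{-\psi_1(s+1)/k_1}-1|\le\tfrac12\qquad\text{on }\mathbb C_+.$$
Integrating $\psi_1'$ from $s+1$ to $s+1+2\rho$ also shows that $|\psi_1(s+1)|\le cn$. In conclusion,

$$
|\omega^{k_0}g_1^{k_1}g_2^{k_2}|\ge e^{-cn}\qquad\text{on }\mathbb C_+.\tag{18}
$$

Thus the real entire function

$$
G=a\,(\omega/d)^{k_0}g_1^{k_1}g_2^{k_2}
$$

is stable. Put $J=k_0+2k_1+k_2$. If $m_0$ is large, then $J\le(1-\varepsilon/10)m$ and $J\le m-3$.

For $|s|\ge4\rho$, analytic continuation gives

$$
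\begin{aligned}
g_1&=e^{\psi_1/k_1}-e^{-s}\mathcal L[t\gamma_1(1+t)]+e^{-2s}\mathcal L[t\gamma_1(2+t)],\\
g_2&=e^{\psi_2/k_2}-e^{-s}\mathcal L[\gamma_2(1+t)].
\end{aligned}
$$

By (17), the coefficient of $e^{-ks}$ in $g_j$ is analytic in this region, is $O(s^{-k})$ at infinity, and is bounded by $e^{c(n/k_j+\rho)}$ on $|s|=4\rho$. Multiplying out and using (13) and (16), we obtain

$$
G(s)=\sum_{k=0}^JR_k(s)e^{-ks},\qquad R_0=p,\qquad R_k(s)=O(s^{n-k}),\tag{19}
$$

where each $R_k$ is analytic for $|s|\ge4\rho$ and satisfies $|R_k|\le e^{cn}\rho^n$ on $|s|=4\rho$.

**Step 5: replacing $G$ by a quasipolynomial.** Let $Q_k$ be the polynomial part of $R_k$ at infinity. Then $R_k=Q_k+\mathcal Lf_k$, where
$$f_k(t)=\frac1{2\pi i}\oint_{|s|=4\rho}R_k(s)e^{st}ds.$$
Put $f(t)=\sum_{0\le k\le\min(t,J)}f_k(t-k)$. This function vanishes for $t<1$, because $R_0$ is a polynomial. It also vanishes for $t\ge J$, because there it equals $\frac1{2\pi i}\oint G(s)e^{st}ds$ and $G$ is entire. By (13) and (19), $|f|\le e^{cn}\rho^n$. Hence, for all $s$,

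$$
G(s)=\sum_{k=0}^JQ_k(s)e^{-ks}+\sum_{k=1}^{J-1}I_k(s)e^{-ks},\qquad I_k(s)=\int_0^1f(k+t)e^{-st}dt.
$$

Choose a real monic factor $a_0$ of $a$ with degree $D\in\{n-J,\,n-J+1\}$. Replace each $I_k$ by its Hermite interpolation polynomial at the zeros of $a_0$. That polynomial is real and has degree at most $n-J$. The resulting function is $F(s)=P(s,e^{-s})$, with $P$ of the form (7).

On $\operatorname{Re}s\ge-2\rho$ we have $|I_k^{(D)}|\le e^{2\rho}\sup|f|$. The Hermite–Genocchi formula for the interpolation error therefore gives

$$
|F(s)-G(s)|\le e^{cn}\rho^n\,\frac{|a_0(s)|}{D!}\qquad\text{on }\mathbb C_+.\tag{20}
$$

For $s\in\mathbb C_+$ and $\lambda\in\mathcal S$, one has $|s-\lambda|\ge\frac\delta{6\rho}(|s|+\rho)$. Also $|d(s)|\le(|s|+\rho)^{\deg d}$. With (18), these bounds yield

$$
\Big|\frac{G(s)}{a_0(s)}\Big|\ge e^{-cn}\Big(\frac\delta{6\rho}\Big)^{\bar n-D}\rho^{\,n-D}.
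$$

Here $\bar n-D\le cmX^{3/4}$ and $\log(6\rho/\delta)\le c\log(eX)$. The product of these two quantities is at most $cn$, so $|G/a_0|\ge e^{-cn}\rho^{n-D}$.

Finally, $D\ge\varepsilon n/10$ and $\rho\le cn/m$. For large $m$, (20) gives

$$
\Big|\frac{F-G}G\Big|\le e^{cn}\Big(\frac{e\rho}D\Big)^D\le\Big[e^c\Big(\frac cm\Big)^{\varepsilon/10}\Big]^n\qquad\text{on }\mathbb C_+.
$$

The bracket is less than one once $m\ge m_0(R,\varepsilon)$. Then $F$ is stable. ∎

### C. Main result

**Theorem 2.** Let $R>0$ and $\varepsilon\in(0,1)$, and let $m_0=m_0(R,\varepsilon)$ be as in Proposition 2. Suppose that $\Lambda=I/\tau$, that $(A,MC)$ is in general position, and that

$$
\tau r(A)\le R,\qquad m_0\le m\le n,\qquad\Gamma\big(A,(1+\varepsilon)\tau\big)\le(1-\varepsilon)\,m\tau.\tag{21}
$$

Then there are a real gain $L$ and $\ell_0>0$ such that $L$ solves Problem 1 for every $\Psi$ with Lipschitz constant $\ell<\ell_0$.

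*Proof.* Rescale time so that $\tau=1$. Proposition 2 provides a stable function $F(s)=P(s,e^{-s})$. Since $F(s)=s^n+O(|s|^{n-1})$ on $\mathbb C_+$, the ratio $|F(s)|/(1+|s|)^n$ is bounded away from zero there. Stability therefore survives small changes in the coefficients of $P$ that keep its total degree at most $n$. By Proposition 1, $\det(sI-A+e^{-s}LH)$ is stable for some real $L$.

The fundamental matrix $\Xi(t)$ of $\dot\eta=A\eta-LH\eta(t-1)$ then decays exponentially [16, Ch. 1]. Let
$$\frac1{\ell_0}=\int_0^\infty|Z\Xi(t)B|\,dt,$$
with $\ell_0=\infty$ if the integral vanishes.

Extend $\eta$ by zero to negative times. By (3), $\eta$ solves this delay equation with two forcing terms. The first is $-LM\tilde x(0,1-t)$, supported in $[0,1]$. The second is $B$ times a function bounded by $\ell|Z\eta|$.

If $\ell<\ell_0$, choose $\lambda>0$ below the decay rate of $\Xi$ such that $\ell\int_0^\infty e^{\lambda t}|Z\Xi B|\,dt<1$. Variation of constants bounds $\sup_{t\le T}e^{\lambda t}|Z\eta(t)|$ by a multiple of the initial error, uniformly in $T$. The same formula then bounds $e^{\lambda t}|\eta(t)|$. The bound for $\tilde x$ follows along characteristics, since $\tilde x(t,z)=C\eta(t-z)$ for $t\ge z$. ∎

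For linear plants, the two theorems locate the minimal number of sensors.

**Corollary 1.** Let $\Psi=0$ and $\Lambda=I/\tau$. Let $A$ have distinct eigenvalues, with $\tau r(A)\le R$. Problem 1 has no solution with $m<\Gamma(A,\tau)/\tau$ sensors, whatever their arrangement. It has a solution for almost every $MC\in\mathbb R^{m\times n}$ whenever

$$
\max\Big\{m_0(R,\varepsilon),\ \frac{\Gamma(A,(1+\varepsilon)\tau)}{(1-\varepsilon)\tau}\Big\}\le m\le n .
$$

The margins disappear in the limit of large plants.

**Corollary 2.** Let $\Psi=0$ and $\Lambda=I/\tau$. Consider pairs $(A_n,H_n)$ in general position, with $r(A_n)$ bounded and $m/n\to\phi\in(0,1]$. Suppose that the normalized eigenvalue distributions of $A_n$ converge weakly to $\mu_\infty$. Let $-\gamma_\infty(\tau)$ be the bottom of the spectrum of the operator on $L^2(0,\tau)$ with kernel $\int e^{\lambda|t-t'|}d\mu_\infty(\lambda)$.

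1. If $\phi>\gamma_\infty(\tau)/\tau$, Problem 1 is solvable for all large $n$.
2. If $\phi<\gamma_\infty(\tau)/\tau$, it is unsolvable for all large $n$.

*Proof.* The kernels $n^{-1}\operatorname{tr}e^{A_n|t|}$ converge uniformly on bounded intervals, so $\Gamma(A_n,T)/n\to\gamma_\infty(T)$. Rescaling to $(0,1)$ shows that $\gamma_\infty$ is continuous. In the first case, (21) holds for a small $\varepsilon$ and all large $n$. In the second case, (5) fails for all large $n$. ∎

**Remark 2.** By transposition, these results also apply to the stabilization of $\dot\chi=A\chi+Bu(t-\tau)$ by a memoryless feedback $u=K\chi$ with $m$ actuators.

**Remark 3.** Theorem 2 is an existence result. The constant $m_0$ has not been optimized, the gain may be badly conditioned, and no lower bound on $\ell_0$ is claimed. The theorem does not assert that the matrix inequalities of [6] are feasible.

## V. Examples

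In both examples, $\Psi=0$ and $\Lambda=I/\tau$.

### A. A cluster of unstable modes

Let $(A_n,H_n)$ be in general position, and let all the eigenvalues of $A_n$ tend uniformly to $a>0$. The limiting kernel is $e^{a|t-t'|}$. An eigenfunction $u$ with eigenvalue $-\gamma$ satisfies

$$
u''=(a^2-2a/\gamma)\,u,\qquad u'(0)=-au(0),\qquad u'(\tau)=au(\tau).
$$

The ground state of this Sturm–Liouville problem is positive, so it belongs to a positive eigenvalue of the kernel. The next eigenfunction is odd about $\tau/2$ and gives

$$
\gamma_\infty(\tau)=\frac{\sinh k\tau}k,\qquad k\coth\frac{k\tau}2=a .
$$

For $a\tau>2$, the root $k$ is real, so $\gamma_\infty(\tau)>\tau$. For large $n$, no constant gain exists, even with $m=n$.

For $a\tau<2$, the root is imaginary, and the critical fraction of sensors is

$$
\phi_*=\frac{\sin2\alpha}{2\alpha},\qquad\text{where }2\alpha\cot\alpha=a\tau,\quad0<\alpha<\frac\pi2 .
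$$

For $a\tau=0.5$, $1$ and $1.5$, this fraction is about $0.12$, $0.31$ and $0.59$.

By contrast, if $A=aI$, the characteristic function splits into factors $s-a+l e^{-\tau s}$ with $l\in\mathbb C$. The principal branch of the Lambert function has real part at least $-1$, so each factor has a zero with real part at least $a-1/\tau$. Thus for $1<a\tau<2$ the cluster can be estimated, although no mode of it could be estimated on its own. This also shows that Theorem 2 needs some genericity assumption.

### B. Random boundary dynamics

Let $A_n$ have independent real Gaussian entries with mean zero and variance $1/n$. By [17], $r(A_n)\to1$ in probability, and $\det(I-wA_n)$ converges in law to a random analytic function without zeros in the unit disc. Applying Cauchy's estimate to its logarithm on $|w|=1/2$ gives, with probability tending to one,
$$|\operatorname{tr}A_n^k|\le k2^kY_n\qquad\text{for all }k\ge1,$$
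where the sequence $Y_n$ is tight. A constant kernel is positive semidefinite, so

$$
\Gamma(A_n,T)\le T\max_{0\le t\le T}|\operatorname{tr}e^{A_nt}-n|\le2T^2e^{2T}Y_n .
$$

The eigenvalues are almost surely distinct. By Theorem 2, for every $\tau$ and every $\delta>0$ there is a number $m$, independent of $n$, such that $m$ generic sensors suffice with probability at least $1-\delta$ for all large $n$. This holds although about half of the modes are unstable.

Now let $A_n$ be symmetric Gaussian, normalized so that the limiting distribution is the semicircle law on $[-1,1]$. The limiting kernel exceeds its value at zero for every $t\ne0$. It is therefore not positive definite, and $\gamma_\infty(\tau)>0$ for all $\tau>0$. By Theorem 1, a positive fraction of $n$ sensors is necessary. The kernel also grows exponentially. Testing with $\mathbf 1_{(0,1)}-\mathbf 1_{(\tau-1,\tau)}$ gives $\gamma_\infty(\tau)>\tau$ for large $\tau$, and then no constant gain exists for large $n$.

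The two families have the same limiting growth rate. For both, a backstepping observer needs only one generic sensor [3].

## VI. Conclusion

The existence of a constant boundary gain was related to the positivity of an integral operator whose kernel is the trace of the boundary flow. The resulting inequality is necessary for all speeds and at every equilibrium where the nonlinearity is differentiable. With an arbitrarily small margin it is also sufficient for generic single-speed plants, provided that the Lipschitz constant is small and the number of sensors exceeds a constant independent of the dimension.

Open problems include the sharp threshold for distinct speeds and the trade-off between the number of sensors and the admissible Lipschitz constant.
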